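# Binary input reconstruction for scalar linear systems: the worst-case convergence time of the One State Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The One State Algorithm decodes online the input of a scalar linear system with pole $q\in(0,1)$, driven by independent fair bits and observed in white Gaussian noise. We determine how long its error process can take to become stationary. For every $q$ and every signal-to-noise ratio (SNR), the law of the state error and the bit error probability converge exponentially, with time constant at most $\exp(C(1-q)^{-3/4})$, where $C$ is absolute. When the SNR exceeds an absolute threshold, the time constant is at most $C/(1-q)$. For the law of the state error, in Kantorovich distance, both bounds are optimal as $q\to1$ up to the value of $C$. In particular, on an interval of SNRs just above $4$ the process is metastable and the exponent $3/4$ is attained.

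## 1 Introduction

We study the system

$$X_{k+1}=qX_k+wU_k,\qquad Y_{k+1}=\beta X_{k+1}+N_{k+1},\qquad k=0,1,\dots \tag{1}$$

where $q\in(0,1)$, $\beta w\neq0$, the $U_k$ are independent fair bits, and $N_k$ is white Gaussian noise of variance $\sigma^2$. The One State Algorithm (OSA) decides each bit as soon as the corresponding output is available, using a single stored estimate of the state. A wrong decision corrupts this estimate and affects later decisions. Its long-time performance therefore depends on the ergodic behavior of the state error.

Let $\mathrm{SNR}=\beta^2w^2/\sigma^2$. Fosson [1, Theorem 1] proved that the law of the state error converges in Kantorovich distance to a unique limit, and that the Mean Square Error (MSE) has a limit independent of the initial error, provided that

$$\mathrm{SNR}>4,\quad q<\frac1{3+\sqrt{2/(e\pi)}}\approx0.287,\qquad\text{or}\qquad \mathrm{SNR}\le4,\quad q\le\frac1{1+\sqrt{2/(e\pi)}}\approx0.674 .$$

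For the other parameters, [1, Theorem 2] gives a limit of the MSE that is allowed to depend on the initial error, with no rate.

The general theory of place-dependent random iterations removes these restrictions for each fixed $q$ and SNR (see Section 3.1). It does not determine how the convergence time depends on the parameters, and so it does not say how long a transmission must be for the limit to be relevant. We answer this question, with the initial error ranging over the same invariant interval as in [1].

- Above an absolute SNR threshold, the time constant is at most $C/(1-q)$ for all $q$ (Theorem 1).
- For all $q$ and all SNRs, it is at most $\exp(C(1-q)^{-3/4})$ (Theorem 2).
- For the Kantorovich distance, neither order can be improved as $q\to1$ (Theorem 3).

The exponent $3/4$ has a simple explanation. Measured in units of $w$, decision errors change the state error by integers, so its fractional part moves only through the contraction. To move it by a fixed amount against its average drift, the error can climb to a height $H$ and remain there for about $1/((1-q)H)$ steps. The climb has probability about $e^{-cH^3}$, and each step of the wait has probability about $1/2$. The two costs balance at $H\asymp(1-q)^{-1/4}$.

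Section 2 specifies the problem. Section 3 recalls the algorithm and related work. Section 4 contains the theorems and their proofs, and Section 5 concludes.

### 1.1 Notation

We write $\Phi$ for the standard normal distribution function, $Q=1-\Phi$ and $r=Q/\Phi$. For a kernel $P$ and a measure $\mu$, we set $Pf(x)=\int f(y)P(x,dy)$ and $\mu(f)=\int f\,d\mu$. The Kantorovich distance $d_W(\mu,\nu)$ is the supremum of $|\mu(f)-\nu(f)|$ over $1$-Lipschitz functions $f$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute except in Section 4.3.

## 2 Problem Statement

We keep the probabilistic model of [1].

*Assumption 1:* the $N_k$ are independent with law $\mathcal N(0,\sigma^2)$, $\sigma>0$.

*Assumption 2:* the $U_k$ are independent, uniform on $\{0,1\}$, and independent of the noise.

A decoder with outputs $\widehat U_k\in\{0,1\}$ is evaluated by

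$$\mathrm{MSE}_K=\frac1K\sum_{k=0}^{K-1}\mathbb P(\widehat U_k\ne U_k).$$

Only two parameters will matter:

$$\varepsilon=1-q,\qquad s=\frac{\sigma}{|\beta w|}=\mathrm{SNR}^{-1/2}.$$

We seek convergence estimates that are uniform in $s$ and have the correct dependence on $\varepsilon$.

## 3 Binary Input Reconstruction

Starting from an estimate $\widehat X_0$, the OSA computes

$$\widehat U_k=\mathbf 1\Big\{\frac{Y_{k+1}-\beta q\widehat X_k}{\beta w}>\frac12\Big\},\qquad \widehat X_{k+1}=q\widehat X_k+w\widehat U_k .$$

We refer to [1] for its origin as a simplification of the BCJR decoder.

### 3.1 Similar results

The OSA is a decision feedback equalizer for an exponential impulse response. Kennedy, Anderson and Bitmead studied the recovery times and stationary error probabilities of such equalizers [2, 3, 4].

The state error is also an iterated function system with place-dependent probabilities, a subject going back to Doeblin and Fortet [5]; see also [6]. Its maps are contractions, their probabilities are Lipschitz, and one fixed map always has probability at least $1/2$. Hence [7, Theorem 2.3] gives a unique stationary law and exponential convergence for each fixed $(q,s)$, with unspecified constants. We claim no novelty for that qualitative statement. The explicit coupling bounds of [8] depend on the variations of the logarithms of the transition probabilities, which here diverge as $s\to0$.

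We borrow several tools. Coupling by a shift of the noise, and the weighted distance of Section 4.1.2, are taken from Hairer, Mattingly and Scheutzow [9]. Correcting a Lyapunov function through a Poisson equation is a standard averaging technique [10]. Stretched exponential deviations caused by a single large excursion are known for unbounded additive functionals; see, for example, [11].

## 4 Analysis of the Algorithm

Let $D_k=(\widehat X_k-X_k)/w$, and write $N_{k+1}/(\beta w)=sG_k$ with $G_k$ standard normal. Then

$$D_{k+1}=qD_k+e_k(qD_k),\qquad e_k(y)=\mathbf 1\{U_k=0,\ sG_k>y+\tfrac12\}-\mathbf 1\{U_k=1,\ sG_k\le y-\tfrac12\},$$

and $e_k(qD_k)=\widehat U_k-U_k$ is the decision error. As in [1], the state space is the invariant interval $\mathcal D=[-1/\varepsilon,1/\varepsilon]$. With $p(y)=\frac12Q((y+\frac12)/s)$, the kernel of $(D_k)$ is

$$Pf(x)=Jf(qx),\qquad Jf(y)=f(y)+p(y)[f(y+1)-f(y)]+p(-y)[f(y-1)-f(y)].$$

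Both kernels are symmetric under $y\mapsto-y$, and $J$ commutes with multiplication by $1$-periodic functions.

The error probability in state $x$ is $g(x)=p(qx)+p(-qx)$. It satisfies $g\le\frac12$ and is $(1/s)$-Lipschitz. Moreover, $\mathrm{MSE}_K=\frac1K\sum_{k<K}P^kg(D_0)$.

Since $P$ is Feller and $\mathcal D$ is compact, a stationary law $\mu$ exists. Fix one and set

$$\Delta_n=\sup_{x\in\mathcal D}d_W(P^n(x,\cdot),\mu),\qquad \Gamma_n=\sup_{x\in\mathcal D}|P^ng(x)-\mu(g)|.$$

We begin with two tools used throughout.

**Lemma 1.** *For $x,x'\in\mathcal D$ and $n\ge1$, the processes started at $x$ and $x'$ can be coupled so that $D'_n-D_n=q^n(x'-x)$ with probability at least $1-|x-x'|/(s\sqrt\varepsilon)$.*

*Proof.* Use the same inputs for both processes, and put $v_k=q^{k+1}(x'-x)/s$ for $k<n$. If $G'_k=G_k+v_k$ for all $k<n$, induction shows that the decision errors agree. The total variation distance between $\mathcal N(v,I)$ and $\mathcal N(0,I)$ is $2\Phi(|v|/2)-1\le|v|\le|x-x'|/(s\sqrt\varepsilon)$. Take a maximal coupling of these two laws. ∎

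The second tool is the birth-and-death chain with kernel $J$ on a lattice $\theta+\mathbb Z$. The even function

$$\omega(y)=\prod_{j\ge1}\Phi\Big(\frac{j-\frac12+y}{s}\Big)\Phi\Big(\frac{j-\frac12-y}{s}\Big)$$

satisfies

$$\omega(y+1)=r\big((y+\tfrac12)/s\big)\,\omega(y). \tag{2}$$

Equivalently, $\omega(y)p(y)=\omega(y+1)p(-y-1)$, so $\omega$ is a reversible measure on every lattice. The stationary mean

$$m(\theta)=\frac{M(\theta)}{\sum_{y\in\theta+\mathbb Z}\omega(y)},\qquad M(\theta)=\sum_{y\in\theta+\mathbb Z}y\,\omega(y),$$

is odd and $1$-periodic.

Suppose that $f$ has stationary mean zero on a lattice and that $|f(y)|\le1+|y|$. By reversibility, the Poisson equation $J\psi-\psi=-f$ is solved by

$$\psi(y+1)-\psi(y)=\frac1{p(-y-1)}\sum_{j\ge1}\frac{\omega(y+j)}{\omega(y+1)}f(y+j). \tag{3}$$

For $y\ge-\frac12$ we have $p(-y-1)\ge\frac14$ and $\omega(y+j)/\omega(y+1)\le r(1/s)^{j-1}$. Hence

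$$|\psi(y+1)-\psi(y)|\le C_s(1+|y|), \tag{4}$$

where $C_s$ is bounded for $s\le1$. For $y<-\frac12$, the zero mean lets us replace $\sum_{j\ge1}$ by $-\sum_{j\le0}$, and (4) follows by reflection.

### 4.1 Small noise case

**Theorem 1.** *There are absolute constants $s_0,c,C>0$ such that, for all $q\in(0,1)$, $0<s\le s_0$ and $n\ge0$,*

$$\Delta_n+\Gamma_n\le C\varepsilon^{-2}e^{-c\varepsilon n}.$$

The main difficulty is at half-integer errors, where the average drift of the fractional part vanishes. The process has to leave these points through its own fluctuations, at a rate that does not degenerate as $s\to0$.

#### 4.1.1 A Lyapunov function

Put $\eta=e^{-1/(40s^2)}$. For $s\le1$, both $Q(1/(4s))$ and $s^{-1}\Phi'(1/(4s))$ are $O(\eta)$. In particular, $g(x)\le C\eta$ for $|x|\le\frac14$.

**Lemma 2.** *For $s$ below an absolute constant and every $q\in(0,1)$, there is a bounded measurable function $V$ on $\mathcal D$ such that:*

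1. *$V(x)\ge\min\{x^2,\varepsilon\}$;*
2. *$P^nV\le e^{-c\varepsilon n}V+C\varepsilon\eta$ for all $n\ge0$;*
3. *$P^nV\le C/\varepsilon$ for all $n\ge7/\varepsilon$.*

*Proof.* Steps 1–4 treat $\varepsilon\le\varepsilon_0$, and Step 5 treats the remaining range. The absolute constants $\Lambda,B,c_0$ below are fixed first. Then $\varepsilon_0$ and the upper bound on $s$ are taken small enough.

*Step 1: a corrector.* The function $f(y)=y$ has stationary mean zero on $\mathbb Z$ and on $\frac12+\mathbb Z$. Take the odd solution of (3) on each lattice, and interpolate linearly between consecutive points of $\frac12\mathbb Z$. This defines an odd function $\psi$ on $\mathbb R$.

Formula (3) gives $\psi(\frac12)=1+O(\eta)$ and $\psi(1)=2+O(\eta)$. Together with (4), this yields

$$\psi'=2+O(\eta)\ \text{ on }[-1,1],\qquad |\psi(y)|+|\psi'(y)|\le C(1+y^2),$$

with derivatives understood almost everywhere.

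The function $b(y)=y+J\psi(y)-\psi(y)$ is odd and vanishes on $\frac12\mathbb Z$. We claim that

$$b(y)\sin2\pi y\ge\frac{\sin^22\pi y}{4\pi}\quad(|y|\le\tfrac34),\qquad |b(y)|\le Cy^2|\sin2\pi y|\quad(|y|\ge\tfrac34). \tag{5}$$

For $y\ge\frac34$, the derivatives of $p(\pm y)$ are $O(\eta)$, so $|b'(y)|\le Cy^2$. Integrating from the nearest point of $\frac12\mathbb Z\cap[1,\infty)$ proves the second bound.

On $[0,\frac34]$ we have

$$b'(y)=1+O(\eta)-(1+O(\eta))\,s^{-1}\Phi'\big((y-\tfrac12)/s\big).$$

Thus $b(y)\ge y/2$ on $[0,\frac14]$. For $0\le u\le\frac14$, concavity gives $\Phi(u/s)-\frac12\ge(2-C\eta)u$. Integrating from $\frac12$ then gives $\mp b(\frac12\pm u)\ge u/2$. This proves the first bound.

*Step 2: auxiliary functions.* Let $\kappa=\varepsilon/q$ and $\Lambda\ge1$, with $\Lambda\kappa\le1$. Define the $1$-periodic functions

$$F(y)=\cos^2\pi y+\Lambda\kappa,\qquad W=\frac1F-\frac1{1+\Lambda\kappa}=\frac{\sin^2\pi y}{(1+\Lambda\kappa)F},\qquad R=W+\kappa .$$

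Then

$$W'=\frac{\pi\sin2\pi y}{F^2},\qquad W''=\frac{2\pi^2\cos2\pi y}{F^2}+\frac{2\pi^2\sin^22\pi y}{F^3}. \tag{6}$$

With constants independent of $\Lambda$,

$$|W'\sin2\pi y|\le CW,\qquad |W^{(j)}|\le C\kappa^{-j/2}R\quad(j=1,2,3). \tag{7}$$

The first inequality follows from $\cos^2\pi y\le F$. For the second, note that $|F'|\le2\pi\sqrt F$ implies $|W^{(j)}|\le CF^{-1-j/2}$. Where $\cos^2\pi y\le\frac12$, use $W\ge1/(4F)$ and $F\ge\kappa$. Elsewhere, $|W'|\le C\sqrt W$ and $|W''|+|W'''|\le C$.

Next let $\chi(y)=e^{|y|}\mathbf 1\{|y|\ge\frac34\}$. For $j=1,2$,

$$J\chi^j(y)\le\tfrac34\chi^j(y)\quad(|y|\ge\tfrac34),\qquad J\chi^j(y)\le C\eta\quad(|y|<\tfrac34). \tag{8}$$

Indeed, for $y\ge\frac34$ a downward jump has probability $\frac12-O(\eta)$ and multiplies $\chi$ by at most $e^{-1}$, while an upward jump has probability $O(\eta)$. From $|y|<\frac34$, the support of $\chi$ is reached with probability $O(\eta)$. Since $\chi(qx)\le\chi(x)$, we also have $P\chi^j\le\frac34\chi^j+C\eta$.

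Set

$$V_0=W-\kappa W'\psi,\qquad V_1=B\kappa R\chi+\kappa^2\chi^2 .$$

By (6) and (7), $\kappa|W'\psi|\le C\sqrt\kappa\,W$ on $[-\frac45,\frac45]$. Therefore

$$\tfrac12W\le V_0\le2W\qquad(|x|\le\tfrac45). \tag{9}$$

Also,

$$\kappa|W'\psi|\le C\sqrt\kappa\,Rx^2\le R+C_1\kappa R\chi\qquad(|x|\ge\tfrac34). \tag{10}$$

*Step 3: the drift.* We prove that

$$P(V_0+V_1)\le(1-c_0\kappa)(V_0+V_1)+C\kappa^2\eta . \tag{11}$$

By symmetry take $x\ge0$, and let $y=qx$, so that $x=y+\kappa y$. Periodicity of $W$ gives $PV_0(x)=V_0(y)-\kappa W'(y)(b(y)-y)$. By Taylor's formula,

$$PV_0(x)-V_0(x)=-\kappa W'(y)b(y)+\int_y^xW''(t)\,[\kappa\psi(x)-(x-t)]\,dt+\kappa W'(y)[\psi(x)-\psi(y)]. \tag{12}$$

If $y\le\kappa^{-1/4}$, then (7) gives $R(t)/R(y)=1+O(\kappa^{1/4})$ for $t\in[y,x]$. We consider four ranges.

(a) *$0\le y\le\frac14$.* Here $W(y)\asymp y^2$. By (5), the first term of (12) is at most $-c\kappa y^2$. The other two are $O(\kappa^2y^2)$. Hence (12) is at most $-c\kappa W(y)$.

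(b) *$\frac14<y<\frac34$.* Here $R(y)\asymp W(y)\asymp1/F(y)$. The bracket in the integral lies between $\kappa/8$ and $C\kappa$. By (7), the last two terms of (12) therefore sum to $\lambda\kappa^2W''(y)+O(\kappa^{3/2}W(y))$ for some $\lambda\in[c,C]$.

Since $\cos2\pi y\le0$ and $F\ge\Lambda\kappa$, formulas (5) and (6) bound (12) by

$$-\Big(\frac14-\frac C\Lambda\Big)\frac{\kappa\sin^22\pi y}{F^2}-\frac{c\kappa^2|\cos2\pi y|}{F^2}+C\kappa^{3/2}W(y).$$

Fix $\Lambda$ so that $C/\Lambda\le\frac18$. In the present range,

$$\sin^22\pi y+\kappa|\cos2\pi y|\ge\max\{2\cos^2\pi y,\kappa\}\ge F/(2\Lambda).$$

Thus (12) is again at most $-c\kappa W(y)$.

In both (a) and (b), (9) gives $V_0(x)\le CW(y)$, and (8) gives

$$PV_1(x)\le CB\kappa\eta W(y)+C(B+1)\kappa^2\eta .$$

Since $V_1\ge0$, inequality (11) follows when $c_0$ and $B\eta$ are small enough.

(c) *$\frac34\le y\le\kappa^{-1/4}$.* By (5) and (7), each term of (12) is at most $C\kappa y^3R(y)$. By (10), $V_0(x)\le CR(y)\chi(y)$. Consequently, for $c_0\le1$,

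$$PV_0(x)\le(1-c_0\kappa)V_0(x)+C_2\kappa R(y)\chi(y).$$

Fix $B=\max\{C_1,8C_2\}$. Then (8) gives

$$C_2\kappa R(y)\chi(y)+PV_1(x)\le\tfrac78V_1(y)\le\tfrac78(1+C\kappa^{1/4})V_1(x),$$

and (11) follows.

(d) *$y>\kappa^{-1/4}$.* Since $R\le2/\kappa$, we have $V_0+V_1=(1+o(1))\kappa^2\chi^2$ as $\kappa\to0$, uniformly on $[\kappa^{-1/4}-1,\infty)$ and uniformly in $s$. So (11) follows from (8).

*Step 4: conclusion for small $\varepsilon$.* Let $V=V_0+V_1+\kappa\chi$. Iterate (11) and $P\chi\le\frac34\chi+C\eta$ separately, and add the results. Since $\varepsilon\le\kappa\le2\varepsilon$, this proves property 2.

For $|x|<\frac34$, (9) gives $V\ge cx^2$. For $|x|\ge\frac34$, (10) gives $V\ge W-R+\kappa\chi\ge\kappa$. Multiplying $V$ by an absolute constant gives property 1.

Finally, $V\le C\kappa^{-1}(1+\chi^2)$, and $P^n\chi^2\le(\frac34)^ne^{2/\varepsilon}+C$ on $\mathcal D$. Since $7\log\frac43>2$, property 3 follows.

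*Step 5: $\varepsilon>\varepsilon_0$.* Let $\ell(x)$ be the least integer $j\ge0$ with $(1-\varepsilon_0)^j|x|\le\frac14$. On $\mathcal D$ it is bounded by an absolute constant $\ell_0$. Put

$$v=1-3^{-\ell},\qquad V(x)=x^2+4\cdot3^{\ell_0}\varepsilon_0^{-2}\,v(x).$$

If $|x|\le\frac14$, then $PV(x)\le q^2V(x)+C\eta$.

If $|x|>\frac14$, a correct decision has probability at least $\frac12$ and lowers $\ell$. Hence $P(1-v)\ge\frac32(1-v)$, so $Pv\le v-\frac123^{-\ell_0}$. It follows that $PV\le V-\varepsilon_0^{-2}$.

As $V$ is bounded by an absolute constant, $PV\le(1-c)V+C\eta$ everywhere. All three properties follow. ∎

#### 4.1.2 Proof of Theorem 1

Put $\bar V=V/(s^4\varepsilon)$ and

$$d(x,x')=\min\Big\{1,\frac{|x-x'|}{s^2\sqrt\varepsilon}\Big\},\qquad \Sigma(x,x')=1+\bar V(x)+\bar V(x'),\qquad \rho=\sqrt{d\,\Sigma}.$$

Then $d(x,0)^2\le\bar V(x)$ and $d\le\rho$. Moreover,

$$|x-x'|\le2\varepsilon^{-1}d(x,x'),\qquad |g(x)-g(x')|\le d(x,x'). \tag{13}$$

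Take $s_0\le1/16$ small enough. For $s\le s_0$, Lemma 2 provides $n_0\le C\varepsilon^{-1}\log(1/s)$ such that

$$q^{n_0}\le s,\qquad P^{n_0}\bar V\le s^2(\bar V+1).$$

Run two processes for $n_0$ steps from $x$ and $x'$, and denote the resulting values of $d,\Sigma,\rho$ by $d_*,\Sigma_*,\rho_*$. Under any coupling, $\mathbb E\Sigma_*\le1+2s^2\Sigma$ and $(\mathbb E\rho_*)^2\le\mathbb Ed_*\,\mathbb E\Sigma_*$.

If $d<1$, Lemma 1 gives $\mathbb Ed_*\le2sd$, so $(\mathbb E\rho_*)^2\le4s\rho^2$.

If $d=1$, use the independent coupling. The triangle inequality through $0$ gives $\mathbb Ed_*\le\min\{1,2s\sqrt\Sigma\}$. Hence $(\mathbb E\rho_*)^2\le2s\sqrt\Sigma+2s^2\Sigma\le4s\rho^2$.

Each block of $n_0$ steps therefore multiplies $\mathbb E\rho$ by at most $2\sqrt s\le s^{1/4}$.

Start the second process from $\mu$. At any time after $n_1=\lceil7/\varepsilon\rceil$, Lemma 2 gives $\mathbb E\rho\le C/(s^2\varepsilon)$. For $n\ge n_1$, apply the contraction to the last $\lfloor(n-n_1)/n_0\rfloor$ blocks and use (13). We obtain

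$$\Delta_n+\Gamma_n\le C\varepsilon^{-2}s^{-3}e^{-c\varepsilon n}. \tag{14}$$

It remains to remove the factor $s^{-3}$. By Lemma 2, $\mu(V)\le C\varepsilon\eta$, and $P^nV\le C\varepsilon^{-1}e^{-c\varepsilon n}+C\varepsilon\eta$ for $n\ge n_1$. On $\mathcal D$ we have $|x|\le\varepsilon^{-3/2}\sqrt{V(x)}$ and $g(x)\le C\eta+2|x|$. Since $\sqrt\eta\le Cs$,

$$\Delta_n+\Gamma_n\le C\varepsilon^{-2}(e^{-c\varepsilon n}+s). \tag{15}$$

We may take the same $c$ in (14) and (15). Use (14) when $s\ge e^{-c\varepsilon n/4}$, and (15) otherwise. For $n<n_1$, the trivial bound $\Delta_n+\Gamma_n\le3/\varepsilon$ suffices. ∎

### 4.2 General case

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $q\in(0,1)$ and $s>0$, the stationary law $\mu$ is unique and, with $T=\exp(C\varepsilon^{-3/4})$,*

$$\Delta_n+\Gamma_n\le C\varepsilon^{-2}e^{-n/T},\qquad \sup_{D_0\in\mathcal D}|\mathrm{MSE}_K-\mu(g)|\le\frac{CT\log(2/\varepsilon)}K$$

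*for all $n\ge0$ and $K\ge1$. If $s\le s_0$, both estimates hold with $T=C/\varepsilon$.*

In particular, for each $q$ the MSE converges uniformly over all SNRs.

#### 4.2.1 Proof of Theorem 2

Let $\delta=s_0\sqrt\varepsilon/16$.

**Lemma 3.** *For $s\ge s_0$ there is $n_0\le C\varepsilon^{-2}$ such that $q^{n_0}\le\frac14$ and*

$$P^{n_0}(x,[-\delta,\delta])\ge\exp(-C\varepsilon^{-3/4})\qquad\text{for all }x\in\mathcal D.$$

*Proof.* If $\delta<2\varepsilon$, then $\varepsilon$ is bounded below by an absolute constant. A bounded number of consecutive correct decisions then suffices, and each has probability at least $\frac12$.

Assume $\delta\ge2\varepsilon$, so that $\sqrt\varepsilon\le1/32$. Put $H=\lfloor\sqrt{\delta/(2\varepsilon)}\rfloor$. Then $H\ge1$, $H\asymp\varepsilon^{-1/4}$ and $2\varepsilon H^2\le\delta\le\frac12$.

Since $y(p(y)-p(-y))\le0$, we have $\mathbb ED_{k+1}^2\le q^2\mathbb ED_k^2+\frac12$. After $\lceil\varepsilon^{-2}\rceil$ steps the second moment is at most $2/\varepsilon$, so $|D|\le2/\sqrt\varepsilon$ with probability at least $\frac12$. By symmetry, suppose that $0\le D\le2/\sqrt\varepsilon$. We prescribe the subsequent decision errors in three stages.

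1. *Reach $[H,H+2]$.* If $D<H$, prescribe errors $+1$. Each raises $D$ by an amount in $[\frac12,1]$ and has probability at least $\frac12Q((H+\frac12)/s_0)\ge e^{-CH^2}$. At most $2H$ are needed. If $D>H+2$, prescribe errors $-1$. Each lowers $D$ by an amount in $[1,2]$ and has probability at least $\frac14$. At most $2/\sqrt\varepsilon$ are needed.

2. *Wait.* Prescribe correct decisions until $D\le H$. This takes at most $1+2/(\varepsilon H)$ steps and ends in $[H-\varepsilon H,H]$.

3. *Descend.* Prescribe $H$ errors $-1$. By induction, after $j$ of them,
$$H-j-(j+1)\varepsilon H\le D\le H-j.$$
Before each step $qD\ge\frac12$, so each has probability at least $\frac14$. At the end, $|D|\le2\varepsilon H^2\le\delta$.

The three stages last at most $L=\lceil C\varepsilon^{-3/4}\rceil$ steps. Extend them to exactly $L$ steps by correct decisions, which preserve $[-\delta,\delta]$. The prescribed sequence has probability at least $e^{-CH^3}4^{-L}\ge\exp(-C\varepsilon^{-3/4})$. Take $n_0=\lceil\varepsilon^{-2}\rceil+L$. ∎

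For $s\le s_0$, the first estimate of Theorem 2 follows from Theorem 1. For $s\ge s_0$, let $\alpha$ be the lower bound in Lemma 3, and use the distance

$$d(x,x')=\min\{1,\,4|x-x'|/(s_0\sqrt\varepsilon)\},$$

which also satisfies (13).

If $d<1$, Lemma 1 makes the expected distance after $n_0$ steps at most $d/2$. If $d=1$, two independent processes both end in $[-\delta,\delta]$ with probability at least $\alpha^2$, and their distance is then at most $\frac12$. Each block therefore contracts $\mathbb Ed$ by a factor $1-\alpha^2/2$.

Starting one process from $\mu$, we get

$$\Delta_n+\Gamma_n\le3\varepsilon^{-1}(1-\alpha^2/2)^{\lfloor n/n_0\rfloor}.$$

Since $2n_0/\alpha^2\le\exp(C\varepsilon^{-3/4})$, the first estimate follows. It holds for any stationary $\mu$, which proves uniqueness. The MSE estimate follows by summing $\Gamma_k\le\min\{1,C\varepsilon^{-2}e^{-k/T}\}$. ∎

### 4.3 Optimality of the bounds

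In this section, constants may depend on $s$ and on the chosen barriers and starting points. They never depend on $q$ or $n$.

**Theorem 3.**

*(a) There is a nonempty open interval $I\subset(4,\,4.17)$ such that, for each $\mathrm{SNR}\in I$, there is $c>0$ with*

$$\Delta_n\ge c\qquad\text{whenever }\varepsilon\le c\text{ and }n\le\exp(c\,\varepsilon^{-3/4}).$$

*(b) For each $s>0$ there is $c>0$ with*

$$\Delta_n\ge c\,q^n\qquad\text{whenever }\varepsilon\le c\text{ and }n\le\varepsilon^{-3/2}.$$

By (a), the exponent $3/4$ in Theorem 2 cannot be lowered. By (b) with $n=\lfloor\varepsilon^{-3/2}\rfloor$, the rate in Theorem 1 cannot exceed $(1+o(1))\varepsilon$. Both conclusions remain true if the prefactor $\varepsilon^{-2}$ is replaced by any fixed power of $1/\varepsilon$.

#### 4.3.1 A monotone representation

Let $S_k=\sum_{j<k}(\widehat U_j-U_j)$ and $A_k=S_k-D_k$. Then $A_k\equiv-D_k\pmod1$, and

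$$A_{k+1}=qA_k+\varepsilon S_k,\qquad S_{k+1}=\Psi_k(S_k,A_{k+1}),\qquad \Psi_k(j,a)=j+e_k(j-a). \tag{16}$$

For fixed input and noise, $e_k$ is nonincreasing and takes values in two consecutive integers. Hence $\Psi_k$ is nondecreasing in both $j\in\mathbb Z$ and $a\in\mathbb R$. The recursion (16) thus preserves the coordinatewise order.

**Lemma 4.** *Fix $s$ and $a_0<a$ with $m(a)>0$. If $A_0=a_0$, then for small $\varepsilon$ and all $n$,*

$$\mathbb P\Big(\max_{k\le n}A_k>a\Big)\le n\exp(-c\,\varepsilon^{-3/4}).$$

*If instead $a_0>a$ and $m(a)<0$, the same bound holds for $\mathbb P(\min_{k\le n}A_k<a)$.*

*Proof.* The second statement follows from the first by reflection. For the first, freeze the second argument of $\Psi_k$:

$$\tilde S_{k+1}=\Psi_k(\tilde S_k,a),\qquad \tilde A_{k+1}=q\tilde A_k+\varepsilon\tilde S_k,\qquad(\tilde S_0,\tilde A_0)=(0,a_0).$$

By induction, $A_k\le\tilde A_k$ and $S_k\le\tilde S_k$ as long as $\tilde A$ has not exceeded $a$. It suffices to bound the probability that $\zeta_k=\tilde A_k-a$ becomes positive by time $n$.

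The process $Z_k=\tilde S_k-a$ has kernel $J$ and stationary mean $-m(a)<0$, and $\zeta_{k+1}=q\zeta_k+\varepsilon Z_k$. Choose $0<\gamma<\min\{1,a-a_0\}$ so that $f(z)=z+\gamma(2+|z|)$ has negative stationary mean.

Suppose that $\zeta_k>0$, and let $i<k$ be the last earlier time with $\zeta_i\le-\gamma$. Then $\zeta_{i+1}\le-\gamma+\varepsilon(Z_i+\gamma)$, and $\zeta_{j+1}-\zeta_j\le\varepsilon(Z_j+\gamma)$ for $i<j<k$. Hence

$$\sum_{j=i}^{k-1}(Z_j+\gamma)\ge\gamma/\varepsilon. \tag{17}$$

Apply (3) to $f$ minus its mean. This gives $\psi$ with $J\psi-\psi\le-f$ and, by (4), $|\psi(z)|\le C(1+z^2)$. Put $\xi_j=Z_j+\gamma+\psi(Z_{j+1})-\psi(Z_j)$. For some $C_0\ge1$,

$$|\xi_j|\le C_0(1+|Z_j|),\qquad \mathbb E[\xi_j\mid Z_0,\dots,Z_j]\le-\gamma(1+|Z_j|).$$

Let $H=\varepsilon^{-1/4}$ and $\lambda=\gamma/(C_0^2(1+H))$. Since $e^t\le1+t+t^2$ for $|t|\le1$, for each fixed $i$ the process

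$$\exp\Big(\lambda\sum_{j=i}^{k-1}\xi_j\mathbf 1\{|Z_j|\le H\}\Big),\qquad k\ge i,$$

is a supermartingale.

On the event $\max_{j\le n}|Z_j|\le H$, inequality (17) implies $\sum_{j=i}^{k-1}\xi_j\ge\gamma/\varepsilon-CH^2\ge\gamma/(2\varepsilon)$. By the maximal inequality and a union bound over $i$, a crossing on this event has probability at most

$$n\,e^{-\lambda\gamma/(2\varepsilon)}\le n\exp(-c\,\varepsilon^{-3/4}).$$

Finally, $r(t)\le e^{-t^2/2}$ for $t\ge0$, so (2) gives $\omega(z)\le Ce^{-c|z|^3}$. Invariance of $\omega$ gives $\mathbb P(Z_j=z)\le\omega(z)/\omega(-a)$. Therefore

$$\mathbb P(|Z_j|>H)\le Ce^{-cH^3}=C\exp(-c\,\varepsilon^{-3/4}).$$

Sum over $1\le j\le n$ and decrease $c$. ∎

#### 4.3.2 The sign of the mean

**Lemma 5.** *For every $s>0$, the function $m$ is nonzero somewhere in $(0,\frac12)$. For all SNRs in some nonempty open interval $I\subset(4,\,4.17)$, it takes both signs in $(0,\frac12)$.*

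*Proof.* The function $Q$ is entire, and $|Q(t+iv)|\le e^{v^2/2}Q(t)$ for real $t,v$. Hence the product defining $\omega$ converges locally uniformly on $\mathbb C$. By (2) and evenness, so does the series defining $M$. Both convergences are also locally uniform in $s$. Thus $M$ is entire and depends continuously on $s$.

We evaluate $M$ at $iL$ for a large integer $L$. We use the asymptotic formula

$$Q(t)\sim\frac{e^{-t^2/2}}{t\sqrt{2\pi}}\qquad(|t|\to\infty),$$

which is uniform in $\operatorname{Re}t\ge0$ [12, 7.1.23]. For $j\ge1$ let $t_j^\pm=(j-\frac12\pm iL)/s$. Then

$$\big|e^{-(t_j^\pm)^2/2}\big|=\exp\frac{L^2-(j-\frac12)^2}{2s^2}.$$

It follows that $|Q(t_j^\pm)|\ge e^{cL}$ for $j\le L$, and $|Q(t_j^\pm)|\le e^{-cL}$ for $j>L$. In particular no $\Phi(t_j^\pm)$ vanishes, so $\omega(iL)\ne0$. Moreover, uniformly in $j$,

$$r(t_j^\pm)=-1+O(e^{-cL})\quad(j\le L),\qquad r(t_j^\pm)=O(e^{-cL})\quad(j>L).$$

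By (2), $\omega(iL\pm n)/\omega(iL)=\prod_{j=1}^nr(t_j^\pm)$. Consequently,

$$\frac{M(iL)}{\omega(iL)}=\sum_{|n|\le L}(-1)^n(iL+n)+o(1)=(-1)^LiL+o(1).$$

So $M$ does not vanish identically on $\mathbb C$, and hence not on $\mathbb R$. Since it is odd and $1$-periodic, the first assertion follows.

For the second, put $h=1/(4s)$ and $r_j=r(jh)$. By (2) and evenness,

$$\frac{4M(1/4)}{\omega(1/4)}=1-3r_1+5r_3-7r_1r_5+9r_3r_7-11r_1r_5r_9+\cdots. \tag{18}$$

Tables of the normal distribution give the following values, with errors below $10^{-6}$.

| $h$ | SNR | $r_1$ | $r_3$ | $r_5$ | $r_7$ |
|---|---|---|---|---|---|
| 0.50 | 4 | 0.446210 | 0.071590 | 0.006248 | 0.000233 |
| 0.51 | 4.1616 | 0.438902 | 0.067245 | 0.005415 | 0.000179 |

From the sixth term on, each term of (18) is in absolute value at most $2r(4.5)<10^{-5}$ times the term two places earlier. These terms contribute less than $10^{-6}$ in total. Hence (18) lies in $(-6\cdot10^{-5},-3\cdot10^{-5})$ for $h=0.50$, and in $(0.0029,\,0.0031)$ for $h=0.51$.

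Let $O_\pm$ be the set of SNRs in $[4,\,4.1616]$ for which $\pm m>0$ somewhere in $(0,\frac12)$. Both sets are relatively open and nonempty. By the first assertion they cover the interval. By connectedness they intersect, and their intersection contains the required interval $I$. ∎

#### 4.3.3 Proof of Theorem 3

Call $[a_-,a_+]$ a *trap* if $a_-<a_+$ and $m(a_-)<0<m(a_+)$. By Lemma 4, if $A_0$ is a fixed interior point of a trap, then $A$ leaves it by time $n$ with probability at most $2n\exp(-c\,\varepsilon^{-3/4})$. All traps below lie in $[-1,1]$, so the initial errors $D_0=-A_0$ belong to $\mathcal D$.

(a) For $\mathrm{SNR}\in I$, choose $a,a'\in(0,\frac12)$ with $m(a)>0>m(a')$. If $a<a'$, then $[-a,a]$ and $[a',1-a']$ are traps. If $a'<a$, then $[a',a]$ and $[-a,-a']$ are traps. In either case we have two traps $I_1,I_2$ at a positive distance $d_0$ modulo $1$.

Let $f(x)=\operatorname{dist}(-x,I_1+\mathbb Z)$. This function is $1$-Lipschitz and bounded by $\frac12$. We have $f(D_n)=0$ when $A_n\in I_1$, and $f(D_n)\ge d_0$ when $A_n\in I_2$. Starting $A$ from the two midpoints gives

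$$2\Delta_n\ge d_0-Cn\exp(-c\,\varepsilon^{-3/4}).$$

Assertion (a) follows after decreasing $c$.

(b) By Lemma 5, choose $a\in(0,\frac12)$ with $m(a)\ne0$. One of $[-a,a]$ and $[a,1-a]$ is a trap, and its length is less than $1$. Let $f$ be a $1$-periodic Lipschitz function equal to the identity on this trap.

Run (16) from two interior points $a_0<a_0'$, with the same inputs and noise. Monotonicity gives $S_k\le S_k'$ for all $k$, and hence $A_n'-A_n\ge q^n(a_0'-a_0)$. Since $f(-D_n)=f(A_n)$,

$$C\Delta_n\ge\mathbb Ef(A'_n)-\mathbb Ef(A_n)\ge q^n(a_0'-a_0)-Cn\exp(-c\,\varepsilon^{-3/4}).$$

For small $\varepsilon$ and $n\le\varepsilon^{-3/2}$ we have $q^n\ge\exp(-2\varepsilon^{-1/2})$, so the first term dominates. ∎

## 5 Conclusion

For system (1) with fair independent bits and Gaussian noise, the state error of the OSA converges in Kantorovich distance on a time scale whose worst case over the SNR is $\exp(\Theta((1-q)^{-3/4}))$ as $q\to1$. Above an absolute SNR threshold, the time constant has order $1/(1-q)$. The upper bounds hold for every $q\in(0,1)$ and give finite-length estimates for the MSE that are uniform in the noise level.

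Two questions remain open. We have not computed the SNR threshold of Theorem 1, although Theorem 3 shows that it must exceed $4$. Also, our lower bounds concern the law of the state error, and we do not know whether the MSE itself can converge equally slowly.

## References

[1] S. M. Fosson, Binary input reconstruction for linear systems: a performance analysis, arXiv:2012.01339.

[2] R. A. Kennedy, B. D. O. Anderson, Recovery times of decision feedback equalizers on noiseless channels, *IEEE Trans. Commun.* 35 (1987) 1012–1021.

[3] R. A. Kennedy, B. D. O. Anderson, R. R. Bitmead, Tight bounds on the error probabilities of decision feedback equalizers, *IEEE Trans. Commun.* 35 (1987) 1022–1028.

[4] R. A. Kennedy, B. D. O. Anderson, R. R. Bitmead, Channels leading to rapid error recovery for decision feedback equalizers, *IEEE Trans. Commun.* 37 (1989) 1126–1135.

[5] W. Doeblin, R. Fortet, Sur des chaînes à liaisons complètes, *Bull. Soc. Math. France* 65 (1937) 132–148.

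[6] M. F. Barnsley, S. G. Demko, J. H. Elton, J. S. Geronimo, Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities, *Ann. Inst. H. Poincaré Probab. Statist.* 24 (1988) 367–394.

[7] F. Ladjimi, M. Peigné, Iterated function systems with place dependent probabilities and application to the Diaconis-Friedman's chain on [0,1], arXiv:1707.07237.

[8] X. Bressaud, R. Fernández, A. Galves, Decay of correlations for non Hölderian dynamics. A coupling approach, arXiv:math/9806132.

[9] M. Hairer, J. C. Mattingly, M. Scheutzow, Asymptotic coupling and a weak form of Harris' theorem with applications to stochastic delay equations, arXiv:0902.4495.

[10] A. Benveniste, M. Métivier, P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[11] M. Bazhba, J. Blanchet, R. J. A. Laeven, B. Zwart, Large deviations asymptotics for unbounded additive functionals of diffusion processes, arXiv:2202.10799.

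[12] M. Abramowitz, I. A. Stegun (Eds.), *Handbook of Mathematical Functions*, National Bureau of Standards, 1964.
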